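# Sharp Limits of Test-Time Summary Adaptation with Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum distance summaries (MDS; Khoo et al., 2026) protect a frozen neural posterior from outliers. They move its query until a decoder, the law of one observation given the summary, fits the data. The known consistency guarantee needs a summary that identifies every parameter. We determine how well any such adaptation can perform when some parameters are left out.

We study simulators with $d$ parameters. The summary is a sample mean that is unbiased, with bounded variance, for the parameters of interest. These are also a $\beta$-smooth function of the means of some bounded features, and those means are $\beta$-smooth in the full parameter, with $\beta\ge1$. A rule receives the exact posterior, the exact decoder for $r$ observations, and $M$ adaptive offline simulations. With at least one nuisance parameter, the minimax prior-averaged error from $N$ observations under Huber contamination $\epsilon$ is of order
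$$N^{-1/2}+\min\{\sqrt\epsilon,\ \epsilon+(r^d+M)^{-\beta/d}\}.$$
Without nuisance parameters it is $N^{-1/2}+\epsilon$, already for $r=1$ and $M=0$. The lower bound uses Blaschke products to reduce both the decoder and the simulations to linear measurements. We also give a fixed family in which every consistent rule using only the posterior and decoder inherits the exact bias of the unadapted summary under small contamination. Finally, exact MDS is inconsistent in two Gaussian models with a nuisance parameter.

## 1 Introduction

Simulation-based inference (SBI) performs Bayesian inference for models that can be sampled but have no tractable likelihood. A neural posterior estimator (NPE) is trained once on simulations and is then queried at the summary statistic of each new dataset (Papamakarios and Murray, 2016). One attraction is that nuisance parameters are cheap. They can be drawn inside the simulator and ignored afterwards, leaving one summary per parameter of interest. The simulation budget is then roughly independent of their number (Alsing and Wandelt, 2019).

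Outliers can corrupt the summary. Khoo et al. (2026) proposed a repair that leaves the NPE untouched. They reuse the training simulations to learn the law of a single observation given the summary. At test time they select the summary whose decoded law is closest to the data in maximum mean discrepancy (MMD). They prove stability under infinitesimal contamination. They also prove consistency, provided that the original posterior concentrates on the *whole* parameter.

These two ideas conflict. If the summary omits a nuisance parameter, the decoder averages over it, while the observed dataset has one value of it. Clean data then look misspecified, and fitting the decoder can move the summary away from the truth. One might hope to fix this with another divergence, a learned kernel, a misspecification test, or a decoder for several observations at once.

We bound all of these remedies together, for mean summaries and a Hölder class of simulators. Theorem 1 gives the minimax error, up to constants, of rules that use an exact decoder for $r$ observations and $M$ offline simulations. With a nuisance parameter present, it has three worst-case consequences.

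- An exact decoder of order $r$ is worth about $r^d$ simulations. The decoder of MDS, even if learned perfectly, is worth a constant number.
- For fixed $r$ and $M$ and small $\epsilon$, no rule beats clipping the summary by more than a constant factor.
- For summaries with only a variance bound, error $O(\epsilon)$ needs $r^d+M\gtrsim\epsilon^{-d/\beta}$. The exponent counts the nuisance parameters, although the exact posterior is supplied for free.

Theorem 2 shows the obstruction exactly in one fixed family. Proposition 3 shows that MDS itself fails in ordinary Gaussian models.

## 2 Background

**Notation.** The parameter is $\theta=(\psi,\lambda)\in\mathbb R^d$. Here $\psi=(\theta_1,\dots,\theta_p)$ is of interest, and $\lambda$ is a nuisance parameter shared by the whole dataset. Given $\theta$, the observations $x_{1:N}$ are i.i.d. from $\mathbb P_\theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the root mean square of a random vector.

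| Symbol | Definition |
|---|---|
| $S$ | Summary of a clean dataset |
| $\Pi(\cdot\mid s)$ | Exact posterior given $S=s$ |
| $\mathbb P_{x\mid s}$ | Decoder, the law of $x_1$ given $S=s$ |
| $\hat{\mathbb P}_N$ | Empirical law of the test data |

For $\beta\ge1$, the class $\mathcal H^\beta(L)$ consists of maps whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. The top derivatives must be Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Such maps are Lipschitz on convex domains, and their compositions lie in $\mathcal H^\beta(C)$ for a suitable $C$.

### 2.1 Minimum Distance Summaries

A bounded kernel $\mathcal K$ embeds a law $\mathbb P$ in its reproducing kernel Hilbert space as $\mu_{\mathbb P}=\int\mathcal K(\cdot,x)\,\mathbb P(dx)$. The MMD is the distance between embeddings. MDS reports $\Pi(\cdot\mid s_N^*)$, where
$$s_N^*\in\arg\min_s\ \mathrm{MMD}(\mathbb P_{x\mid s},\hat{\mathbb P}_N).\tag{1}$$
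Its implementation uses finitely many bounded features and regresses their sample mean on $S$.

### 2.2 Robust Simulation-Based Inference

Under Huber contamination, the test data are i.i.d. from $(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb Q_\theta$, where $\mathbb Q$ is an arbitrary Markov kernel. We score a query $s$ by the Wasserstein distance between its posterior and the truth:
$$\ell(s,\psi)=\int|\psi'-\psi|\,\Pi(d\psi'\mid s).$$

## 3 Methodology

### 3.1 Adaptation Rules

Let $1\le r\le N$ and $M\ge0$. An **$(r,M)$-rule** is a measurable, possibly randomized procedure with two stages.

- *Offline.* It receives the law of $(\theta,S)$, with a version of $\Pi$ determined by that law. It also receives the law of $(S,x_1,\dots,x_r)$, which we call the *decoder of order $r$*. It may then simulate $M$ datasets at adaptively chosen parameters.
- *Online.* It receives the entire test dataset and returns a query $\hat s$.

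Exact MDS with any fixed divergence or optimizer is a $(1,0)$-rule. Learning a kernel, or calibrating a misspecification test, on $M$ datasets gives a $(1,M)$-rule.

Write an observation as $x=(u,z)\in\mathbb R^p\times[-1,1]^K$. The summary is the sample mean $S=\bar u$, and $z$ holds the bounded features. Fix $1\le p\le d\le K$ and $B\in[1,\infty]$. The class $\mathcal C$ contains all models satisfying the following assumptions.

1. The prior has a density bounded by $L$ on $\Theta=[0,1]^d$.
2. $\mathbb E_\theta u=\psi$. Each coordinate of $u-\psi$ has variance at most $1$ and absolute value at most $B$.
3. The map $m(\theta)=\mathbb E_\theta z$ lies in $\mathcal H^\beta(L)$. Moreover, $\psi=\Phi(m(\theta))$ for some $\Phi:\mathbb R^K\to\mathbb R^p$ in $\mathcal H^\beta(L)$.

Assumption 2 makes the summary accurate on clean data. Assumption 3 makes robust inference possible: someone who knew $\Phi$ could apply it to the observed feature mean, with error $O(N^{-1/2}+\epsilon)$.

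The minimax risk is
$$\mathcal R=\inf_{(r,M)\text{-rules}}\ \sup_{\mathcal C,\,\mathbb Q}\ \mathbb E\,\ell(\hat s,\psi),$$
where $\theta$ is drawn from the prior. Rules may know $\epsilon$ and the constants of the class.

### 3.2 A Rate-Optimal Rule

Let $\tilde z$ be the feature mean of the test data. For $p<d$, our rule uses whichever of the following estimates $\hat\psi$ has the smallest error bound.

**Clipping.** Clip each coordinate of $u$ to $[-J,J+1]$, where $J=\min\{B,\epsilon^{-1/2}\}$, and average.

**Decoder regression.** Minimize $\mathbb E|F(\bar z)-S|^2$ over polynomial maps $F$ of degree at most $r/2$ that are $C_0$-Lipschitz on $[-1,1]^K$. The constant $C_0$ depends only on $d,K,\beta,L$. This is a convex problem determined by the decoder of order $r$. Set $\hat\psi=F(\tilde z)$.

**Simulation regression.** Simulate feature means $\bar z^{(j)}$ at grid points $\theta^{(j)}$. Minimize the average of $|F(\bar z^{(j)})-\psi^{(j)}|$ over $F\in\mathcal H^\beta(L)$, to within $1/N$. Set $\hat\psi=F(\tilde z)$.

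The rule then returns a query satisfying
$$\ell(\hat s,\hat\psi)\le\inf_s\ell(s,\hat\psi)+1/N.\tag{2}$$

## 4 Theory

### 4.1 Robustness

**Theorem 1.** *Let $\beta\ge1$ and $L\ge L_0(d,K,\beta)$. The following hold for the class $\mathcal C$, for all $1\le r\le N$, $M\ge0$, $\epsilon\in[0,1/2]$ and $B\in[1,\infty]$, with constants depending only on $d,K,\beta,L$.*

*(a) If $p=d$, then $\mathcal R\asymp N^{-1/2}+\epsilon$.*

*(b) If $p<d$, then*
$$\mathcal R\asymp N^{-1/2}+\min\Big\{B\epsilon,\ \sqrt\epsilon,\ \epsilon+(r^d+M)^{-\beta/d}\Big\}.$$

*Proof.* See Appendices A.1–A.3. ∎

For example, take $p<d$, $B=\infty$, $N\ge\epsilon^{-2}$ and $\epsilon\to0$. Risk $o(\sqrt\epsilon)$ is attainable exactly when $r^d+M\gg\epsilon^{-d/(2\beta)}$. Risk $O(\epsilon)$ is attainable exactly when $r^d+M\gtrsim\epsilon^{-d/\beta}$.

The lower bound uses only the inequality $\ell(s,\psi)+\ell(s,\psi')\ge|\psi-\psi'|$. It therefore also applies to procedures that have the same information but report an arbitrary estimate or distribution. This includes networks retrained on the $M$ simulations.

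**Proof Sketch.** In the hard models, the features reveal $\theta_1+g(\theta)$, where $g$ is a small unknown oscillation in a nuisance angle. Contamination removes the fine-scale information about $\theta_1$ from the summary, so a good rule must learn $g$.

The decoder reveals infinitely many nonlinear functionals of $g$, and each simulation can reveal a value of $g$. All of these may be known to unlimited precision, so approximate moment matching does not suffice. We take $g$ to be a multiple of the imaginary part of a Blaschke product, parametrized by about $n^d$ weights. The decoder then depends on only $4rn^{d-1}$ *linear* functionals of the weights, and each simulation depends on one more. When $n$ is a large multiple of $(r^d+M)^{1/d}$, half of the directions remain unobserved.

### 4.2 Consistency

The robustness theorem of Khoo et al. compares the MDS posterior with its own value at the uncontaminated distribution. It does not require that value to be correct. Requiring correctness can rule out any reduction in contamination bias.

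Fix $r\ge1$ and $2\le B<\infty$, and let $(\psi,\lambda)$ be uniform on $[0,1]^2$. For a phase $\varphi$, put
$$g_\varphi(\lambda)=\delta\cos\big(2\pi(2r+1)\lambda+\varphi\big),\qquad\delta=\frac1{2\pi(2r+1)}.$$
Under $\mathbb P^\varphi_\theta$, draw $u\sim B\cdot\mathrm{Bern}(\psi/B)$. Independently, draw $z\in\{-1,1\}^2$ with independent coordinates and mean
$$\tfrac14\big(2+\psi+g_\varphi(\lambda)\big)(\cos2\pi\lambda,\ \sin2\pi\lambda).$$
The summary is $S=\bar u$. These simulators have eight outcomes and depend on neither $N$ nor $\epsilon$. The variance bound of Assumption 2 is not imposed here.

**Theorem 2.** *The following hold for this family.*

*(a) If $\varphi$ is known, some adaptation has $\limsup_N\mathbb E_\theta\,\ell(\hat s,\psi)\le C\epsilon$ for every $\theta\in(0,1)^2$ and every contaminant. The constant $C$ is absolute.*

*(b) Suppose a sequence of $(r,0)$-rules has $\ell(\hat s,\psi)\to0$ in probability on clean data, for every $\varphi$ and every $\theta\in(0,1)^2$. Consider the contaminant that sets $u=B$ and leaves $z$ unchanged. For every $\varphi$, almost every $\theta$ and all sufficiently small $\epsilon$, the adapted posterior concentrates at*
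$$\psi+\epsilon(B-\psi).$$
*The unadapted posterior concentrates at the same point.*

*Proof.* See Appendix A.4. ∎

**Proof Sketch.** All phases give the same posterior and the same decoder of order $r$. A contaminated law from one phase is a clean law from another.

## 5 Related Works

The closest work is Khoo et al. (2026). Our results do not contradict its theorems. They quantify what is lost without its hypothesis that the summary identifies the whole parameter. Bharti et al. (2026) give a different amortized method with provable robustness. We know of no earlier minimax lower bound for decoder-based adaptation, or for the combined use of decoders and simulations. Methods that simulate after seeing the data, such as minimum MMD estimation (Briol et al., 2019), lie outside our lower bound.

A decoder of order $r$ describes grouped samples from a mixture. Rabani et al. (2014) and Vandermeulen and Scott (2019) found sharp group sizes for identifying finite mixtures. Marx et al. (2021) recover a Lipschitz graph from moments of degree $r$ at rate $O(r^{-1/2})$ in $L^1$. Our problem involves a continuous mixture, and we need matching bounds when exact moments, adaptive queries and contamination are all present.

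Several ingredients are classical.

- Regression on simulated features follows Fearnhead and Prangle (2012).
- The rate $\sqrt\epsilon$ is the usual one for robust means under a variance bound (Lugosi and Mendelson, 2021). Making two contaminated laws coincide is a standard device (Chen et al., 2018).
- The rate $M^{-\beta/d}$, and the use of linear measurements in lower bounds, come from optimal recovery (Novak, 1988).
- Our parametrization of Blaschke products is by Clark measures (Clark, 1972).
- Lemma A.2 adapts the van Trees argument (Gill and Levit, 1995).
- Proposition 3(b) is related to the non-elicitability of the variance (see Gneiting, 2011).

## 6 Gaussian Examples

MDS can fail without any specially constructed simulator. In the next result the data are clean, the decoder is exact, and $s_N^*$ minimizes (1) to within $o(1)$. In both models the unadapted posterior is consistent for $\psi$.

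**Proposition 3.**

*(a) Let $x\sim\mathcal N(\psi a+\lambda b,I)$, where $a,b$ are unit vectors with $\varrho=\langle a,b\rangle$ and $0<|\varrho|<1$. Use a standard normal prior, the least squares estimate of $\psi$ as summary, and the kernel $\exp(-|x-x'|^2/2h^2)$. Almost surely, the MDS posterior for $\psi$ concentrates at*
$$\psi+\frac{\varrho\,(h^2+2)}{h^2+3-\varrho^2}\,\lambda .$$

*(b) Let $x\sim\mathcal N(\lambda,\psi)$, with independent priors $\psi\sim\mathrm U[1,2]$ and $\lambda\sim\mathcal N(0,1)$. Use the sample variance as summary, and any fixed bounded, continuous, characteristic kernel. For each $\psi\in(1,2)$ and all $\lambda$ outside a discrete set, almost surely no subsequence of the MDS posteriors concentrates at $\psi$.*

*Proof.* See Appendix B. ∎

Model (a) is a Gaussian factor model like that in Appendix D.2 of Khoo et al., with one of the two summary coordinates removed. In (b), even a kernel chosen with full knowledge of the simulator fails.

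## 7 Conclusion

For mean summaries in the class $\mathcal C$, a one-observation decoder contains enough information for the optimal contamination rate when there is no nuisance parameter. With even one nuisance parameter, the attainable rate is governed by the combined budget $r^d+M$.

**Limitations.** Theorem 1 concerns prior-averaged error in the worst case over $\mathcal C$, and its constants depend on $d$ and $K$. Its hard models use a summary that is sensitive to rare observations and has a law discontinuous in $\theta$. Particular simulators can be much easier. The decoder-based upper bounds assume an exact decoder, and all upper bounds assume an exact posterior.

**Future Works.** It would be useful to find the corresponding rate when some simulations may follow the test data. Another open case is a summary that identifies the nuisance parameter, but only slowly.

## References

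- Alsing, J. and Wandelt, B. (2019). Nuisance hardened data compression for fast likelihood-free inference. arXiv:1903.01473.
- Bharti, A., Dellaporta, C., Hikida, Y. and Briol, F.-X. (2026). Amortised and provably-robust simulation-based inference. arXiv:2602.11325.
- Briol, F.-X., Barp, A., Duncan, A. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
- Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- Clark, D. N. (1972). One dimensional perturbations of restricted shifts. *J. Analyse Math.*
- Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation. *J. R. Stat. Soc. B.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli.*
- Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.*
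- Khoo, S., Prangle, D., Liu, S. and Beaumont, M. (2026). Minimum distance summaries for robust neural posterior estimation. arXiv:2602.09161.
- Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*
- Marx, S., Pauwels, E., Weisser, T., Henrion, D. and Lasserre, J. B. (2021). Semi-algebraic approximation using Christoffel–Darboux kernel. arXiv:1904.01833.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer.
- Papamakarios, G. and Murray, I. (2016). Fast ε-free inference of simulation models with Bayesian conditional density estimation. *NeurIPS.*
- Rabani, Y., Schulman, L. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS.*
- Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable.* Pergamon.
- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. arXiv:1607.00071.

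## A Proofs for Theorems 1 and 2

Constants $c,C>0$ depend only on $d,K,\beta,L$ unless stated otherwise. Those in Appendices A.2 and A.3 do not depend on $L$.

### A.1 Proof of Theorem 1 (Upper Bounds)

Generate the test data from a clean sample by replacing each point independently with probability $\epsilon$. Let $S$ and $\bar z$ refer to the clean sample. Then
$$\|S-\psi\|_2+\|\bar z-m(\theta)\|_2\le CN^{-1/2},\qquad\mathbb E|\tilde z-\bar z|\le C\epsilon.\tag{3}$$

**Part 1: from estimates to queries.** Each function $\ell(s,\cdot)$ is 1-Lipschitz. Hence (2) can be met by a piecewise constant function of $\hat\psi$, and
$$\ell(\hat s,\psi)\le\ell(S,\psi)+2|\hat\psi-\psi|+1/N.$$
A posterior draw given $S$ has the same joint law with $S$ as $\psi$ does. Thus $\mathbb E\,\ell(S,\psi)\le2\mathbb E|S-\psi|\le CN^{-1/2}$. It suffices to bound $\mathbb E|\hat\psi-\psi|$.

**Part 2: clipping.** If $\epsilon=0$, use $S$. Otherwise, clipping does not increase variance, and its bias in coordinate $j$ is at most
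$$\mathbb E_\theta\big(|u^j-\theta_j|-J\big)_+\le\frac1{4J}.$$
This bias is zero if $J=B$, so it is always at most $J\epsilon$. Contamination changes each averaged coordinate by at most $(2J+1)\epsilon$ in expectation. The error is therefore at most $C(N^{-1/2}+\min\{B\epsilon,\sqrt\epsilon\})$.

**Part 3: decoder regression.** Expand $|F(\bar z)-S|^2$ for $\deg F\le r/2$. Each term involves $S$ and the features of at most $r$ distinct observations. Since $S$ is symmetric and the sample is exchangeable, the decoder of order $r$ determines the objective.

For a suitable $C_0$, there is a feasible $F_0$ with
$$\sup_{[-1,1]^K}|F_0-\Phi|\le Cr^{-\beta}.\tag{4}$$
If $r<4K$, take $F_0=0$. Otherwise put $k=\lfloor r/(4K)\rfloor$. We use two standard facts (Timan, 1963).

- A periodic function in $\mathcal H^\beta(C)$ is uniformly within $O(k^{-\beta})$ of a trigonometric polynomial of degree at most $k$ in each variable.
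- The de la Vallée Poussin kernel is even, has degree below $2k$, has $L^1$ norm at most $3$, and reproduces degrees up to $k$.

Convolve $\Phi(2\cos t_1,\dots,2\cos t_K)$ with this kernel in every variable. The error is $O(k^{-\beta})$, and the Lipschitz constant grows by at most a factor $3^K$. The result is even in each variable, so it is a polynomial in the $2\cos t_j$ of total degree at most $r/2$. Since $\arccos(\cdot/2)$ is Lipschitz on $[-1,1]$, this proves (4).

By (3) and (4), the minimizer satisfies
$$\|F(\bar z)-S\|_2\le\|F_0(\bar z)-S\|_2\le C(r^{-\beta}+N^{-1/2}).$$
It is Lipschitz, so $\mathbb E|F(\tilde z)-\psi|\le C(N^{-1/2}+\epsilon+r^{-\beta})$.

**Part 4: simulation regression.** Put $k=\lceil\beta\rceil$ and suppose $M\ge k^d$. Let $n$ be the largest integer with $(kn)^d\le M$. Split $\Theta$ into $n^d$ equal cubes, and place the same rescaled tensor grid of $k^d$ interior points in each.

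The function $f(\theta)=F(m(\theta))-\psi$ lies in $\mathcal H^\beta(C)$. Comparing $F$ with the candidate $\Phi$ gives
$$\operatorname{avg}_j|f(\theta^{(j)})|\le C\operatorname{avg}_j|\bar z^{(j)}-m(\theta^{(j)})|+1/N.$$
On each cube, $f$ is within $Cn^{-\beta}$ of a Taylor polynomial of degree $k-1$. Such a polynomial is determined by its grid values. Equivalence of norms therefore gives
$$\int_\Theta|f|\le C\operatorname{avg}_j|f(\theta^{(j)})|+Cn^{-\beta}.$$
By Assumption 1 and (3), the error is at most $C(N^{-1/2}+\epsilon+M^{-\beta/d})$.

Use this estimate if $M\ge\max\{r,k\}^d$, and Part 3 otherwise. Together with Part 2, this proves the upper bound in (b).

**Part 5: no nuisance parameter.** Let $p=d$ and $\mu(s)=\mathbb E[z_1\mid S=s]=\mathbb E[\bar z\mid S=s]$. Let $S_\Theta$ be the projection of $S$ onto $\Theta$. Conditional expectation minimizes squared error, so
$$\|\bar z-\mu(S)\|_2\le\|\bar z-m(S_\Theta)\|_2\le CN^{-1/2}.$$
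Minimize $\|F(\mu(S))-S\|_2$ over $F\in\mathcal H^\beta(L)$, to within $1/N$. This uses only the decoder of order one. The candidate $\Phi$ has value $O(N^{-1/2})$. Hence $\mathbb E|F(\tilde z)-\psi|\le C(N^{-1/2}+\epsilon)$. ∎

### A.2 Two Lemmas for the Lower Bound

**Lemma A.1.** *Let $d\ge2$, let $n\ge2$ be even, and put $D=n^d/2$. There are smooth functions $G_\xi(y,t)$ from $\mathbb R^{d-1}\times\mathbb R$ to $[-1,1]$, indexed by $\xi\in[-\frac12,\frac12]^D$ and $n$-periodic in $t$, with these properties.*

*(i) Every partial derivative is bounded by a constant depending only on its order and on $d$.*

*(ii) At each point, $G_\xi(y,t)$ is a known function of one linear functional of $\xi$.*

*(iii) For each integer $q\ge1$, there are $2qn^{d-1}$ real linear functionals of $\xi$ that determine all the integrals*
$$\int_0^nG_\xi(y,t)^j\,e^{2\pi i\nu t/n}\,dt,\qquad y\in\mathbb R^{d-1},\quad j\ge0,\quad|\nu|\le q,$$
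*where $j$ and $\nu$ are integers.*

*(iv) For all $\xi,\xi'$,*
$$n^{-d}\int_{[0,n]^d}|G_\xi-G_{\xi'}|\ \ge\ \frac cD\sum_{\alpha=1}^D|\xi_\alpha-\xi'_\alpha|^{d+2}.$$

*Proof.* Index the coordinates as $\xi_{\mathbf k,l}$, with $\mathbf k\in\{0,\dots,n-1\}^{d-1}$ and $0\le l<n/2$. Fix a smooth function $b:\mathbb R^{d-1}\to[0,1]$, supported in $(0,1)^{d-1}$ and equal to $1$ at the centre of that cube. Define
$$\xi_l(y)=\sum_{\mathbf k}\xi_{\mathbf k,l}\,b(y-\mathbf k),\qquad a_{2l}(y)=1+\xi_l(y),\qquad a_{2l+1}(y)=1-\xi_l(y).$$
The weights $a_j$ lie in $[\frac12,\frac32]$ and sum to $n$. Put $\gamma(t)=n^{-1}\cot(\pi t/n)$ and
$$U(y,t)=\sin(\pi t)\sum_{j=0}^{n-1}a_j(y)\gamma(t-j),\qquad G_\xi=\frac{2U\sin\pi t}{U^2+\sin^2\pi t}.$$
The singularities of $U$ are removable, with $U(y,j)=(-1)^ja_j(y)$. So the denominator never vanishes, and $|G_\xi|\le1$. Since $U(y,t)$ is affine in $\xi$, property (ii) holds.

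*Property (i).* The identity $\sum_j\gamma(t-j)=\cot\pi t$ gives
$$U=\cos\pi t+\sum_l\xi_l(y)\,\kappa(t-2l),$$
where
$$\kappa(t)=\sin(\pi t)\,[\gamma(t)-\gamma(t-1)]=\frac{-\sin(\pi t)\sin(\pi/n)}{n\sin(\pi t/n)\sin(\pi(t-1)/n)}.$$
The function $\kappa$ is entire and $n$-periodic. Write $\langle t\rangle=\operatorname{dist}(t,n\mathbb Z)$. For complex $t$ we have $n|\sin(\pi t/n)|\ge2\langle t\rangle$. On the strip $|\operatorname{Im}t|\le1$ we also have $|\sin\pi t|\le C\min\{1,\operatorname{dist}(t,\mathbb Z)\}$. Hence, on this strip,
$$|\kappa(t)|\le\frac{\pi|\sin\pi t|}{4\langle t\rangle\langle t-1\rangle}\le\frac C{(1+\langle t\rangle)^2}.$$
Cauchy's estimate gives the same decay for each derivative on the real line. These bounds are summable over $l$, uniformly in $n$. Thus all derivatives of $U$ are uniformly bounded.

Since $|U|\ge1/2$ at the integers, $|U|\ge1/4$ on neighbourhoods of them of fixed width. Elsewhere $\sin^2\pi t$ is bounded below. So $U^2+\sin^2\pi t\ge c$, and (i) follows.

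*Property (iii).* Fix $y$ and let $\omega=e^{2\pi i/n}$. Define
$$H(\zeta)=\frac1n\sum_ja_j(y)\frac{\omega^j+\zeta}{\omega^j-\zeta},\qquad W=\frac{H-1}{H+1}.$$
In the unit disc, $\operatorname{Re}H>0$. So the rational function $W$ is bounded by $1$ there, and is holomorphic on the closed disc. At $\zeta=e^{2\pi it/n}$ we have $H=iU/\sin\pi t$. Therefore $|W|=1$ on the circle, so $W$ is a finite Blaschke product, and
$$G_\xi=\operatorname{Im}W=\frac{W-W^{-1}}{2i}.$$

Each power of $G_\xi$ is thus a fixed linear combination of the functions $W^k$, $k\ge0$, and their conjugates. The Fourier coefficients of $W^k$ vanish at negative frequencies and are its Taylor coefficients otherwise. Now
$$H(\zeta)=1+2\sum_{\nu\ge1}\hat a_\nu(y)\zeta^\nu,\qquad\hat a_\nu(y)=\frac1n\sum_ja_j(y)\,\omega^{-j\nu}.$$
Hence $\hat a_1(y),\dots,\hat a_q(y)$ determine the Taylor coefficients of every $W^k$ through order $q$. For all $y$, these numbers are in turn determined by the real and imaginary parts of
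$$\sum_l\xi_{\mathbf k,l}\,\omega^{-2l\nu},\qquad\mathbf k\in\{0,\dots,n-1\}^{d-1},\quad1\le\nu\le q.$$

*Property (iv).* Direct differentiation gives $\partial_tG_\xi(y,j)=2\pi/a_j(y)$. Let $\Delta=|\xi_{\mathbf k,l}-\xi'_{\mathbf k,l}|\le1$. At the point $(\mathbf k+\frac12\mathbf 1,\,2l+1)$,
$$|\partial_t(G_\xi-G_{\xi'})|\ge\tfrac{8\pi}9\Delta\ge2\Delta.$$
By (i), this derivative keeps its sign and has magnitude at least $\Delta$ on a cube of side $c\Delta\le1$ centred there. Integrating along lines in the $t$ direction shows that this cube contributes at least $c\Delta^{d+2}$. The cubes have disjoint interiors and lie in $[0,n]^d$. Summing proves (iv). ∎

**Lemma A.2.** *Let $\xi\in\mathbb R^D$ have i.i.d. coordinates with density $2\cos^2\pi t$ on $[-\frac12,\frac12]$. Observe $k\le D/2$ linear functionals of $\xi$, each chosen using the earlier values and an independent seed. Let $\xi'$ be a conditionally independent copy of $\xi$, given the seed and the observed values. Then*
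$$\mathbb E|\xi-\xi'|^2\ge D/(8\pi^2).$$

*Proof.* Condition on the seed. The left side is twice the expected trace of the conditional covariance, which further observations can only decrease. We may therefore orthonormalize the queries, replacing each redundant one by a new direction.

Complete the queries to an orthonormal basis, chosen as a function of the observed values. The map from $\xi$ to its coordinates in this adaptive basis preserves Lebesgue measure. Indeed, each step applies an orthogonal map to the remaining coordinates, depending only on the earlier ones, so Fubini's theorem applies.

Let $\varpi$ be the prior density of $\xi$. The conditional law thus has density proportional to $\varpi$ on an affine subspace of dimension $D-k$. This subspace contains the conditional mean $\bar\xi$. Since $\varpi$ is $C^1$ with compact support, integration by parts on the subspace gives
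$$\mathbb E\langle\xi-\bar\xi,\nabla\log\varpi(\xi)\rangle=-(D-k).$$
Also $\mathbb E|\nabla\log\varpi|^2=4\pi^2D$. By Cauchy–Schwarz,
$$\mathbb E|\xi-\bar\xi|^2\ge\frac{(D-k)^2}{4\pi^2D}\ge\frac D{16\pi^2}.\qquad∎$$

### A.3 Proof of Theorem 1 (Lower Bounds)

All priors below are uniform. We repeatedly use
$$\ell(s,\psi)+\ell(s,\psi')\ge|\psi-\psi'|.\tag{5}$$

**Part 1: the terms $\epsilon$ and $N^{-1/2}$.** Take independent $b_j\sim\mathrm{Bern}(\theta_j)$ for $j\le d$. Put $u=(b_1,\dots,b_p)$ and $z=(b_1,\dots,b_d,0,\dots,0)$. This model lies in $\mathcal C$, with $\Phi$ a coordinate projection multiplied by a smooth cutoff.

Pair each $\theta$ having $\theta_1\in[\frac14,\frac12]$ with $\theta+te_1$. For $t=\epsilon/2$ we have $\mathbb P_{\theta+te_1}\ge(1-\epsilon)\mathbb P_\theta$. So the clean law at $\theta+te_1$ is a contaminated law at $\theta$. Integrating (5) gives $\mathcal R\ge c\epsilon$.

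For $t=1/(4\sqrt N)$, the two clean datasets have Kullback–Leibler divergence at most $16Nt^2/3=1/3$. Their total variation distance is then below $1/2$, and (5) gives $\mathcal R\ge cN^{-1/2}$.

This proves (a). For (b), it remains to show that, for $\epsilon>0$,
$$\mathcal R\ge c\min\{B\epsilon,\ \sqrt\epsilon,\ (r^d+M)^{-\beta/d}\}.\tag{6}$$

**Part 2: the summary and the contaminant.** Let $J=\lfloor\min\{B,\epsilon^{-1/2}\}\rfloor\ge1$. Split $[0,1]$ into $2J$ equal *coarse* intervals. Split each of these into $\lceil1/(J^2\epsilon)\rceil$ equal *fine* intervals. The fine width $w$ satisfies $J\epsilon/4\le w\le J\epsilon/2$.

Let $\alpha$ be the left endpoint of the coarse interval containing $\theta_1$. Draw
$$u^1=\alpha+J\cdot\mathrm{Bern}(\tau),\qquad\tau=\frac{\theta_1-\alpha}J\le\frac1{2J^2}.$$
For $2\le j\le p$, draw $u^j\sim\mathrm{Bern}(\theta_j)$ independently. Assumption 2 holds.

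Define $\tau^+$ by the same formula and the same $\alpha$, with $\theta_1$ replaced by the right endpoint of its fine interval. Then $0\le\tau^+-\tau\le\epsilon/2$. Let $\mathbb Q_\theta$ agree with the clean model, except that $\tau$ is replaced by $\tau+(\tau^+-\tau)/\epsilon\le1$. Under contamination, $u^1$ has Bernoulli parameter $\tau^+$. Its law therefore depends only on the fine interval.

**Part 3: the features.** Let $n$ be the least even integer that is at least $32(r^d+M)^{1/d}$. For a small constant $c_0$, set
$$\delta=c_0\min\{w,n^{-\beta}\},\qquad g_\xi(\theta)=\delta G_\xi(n\theta),\qquad T_\xi(\theta)=\theta+g_\xi(\theta)e_1.$$
By Lemma A.1(i), $g_\xi\in\mathcal H^\beta(Cc_0)$. Choose $c_0$ so that $\delta\le1/2$ and $|\partial_1g_\xi|\le1/2$. Then $T_\xi$ is a diffeomorphism of $\mathbb R^d$.

Define $\Gamma:\mathbb R^d\to\mathbb R^K$ by
$$\Gamma(v)=\Big(\tfrac{2+v_1}4\cos2\pi v_d,\ \ \tfrac{2+v_1}4\sin2\pi v_d,\ \ v_2,\dots,v_{d-1},\ \ 0,\dots,0\Big).$$
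Let $z$ be independent of $u$, with independent $\pm1$ coordinates and mean $m=\Gamma\circ T_\xi$. Then $m\in\mathcal H^\beta(C)$.

To construct $\Phi$, write $T_\xi^{-1}(v)=v-\delta\tilde G(nv)e_1$, where
$$\tilde G(v)=G_\xi\big(v-n\delta\,\tilde G(v)e_1\big).$$
We have $n\delta\le1$ and $1+n\delta\,\partial_1G_\xi\ge1/2$. Implicit differentiation therefore bounds each derivative of $\tilde G$ uniformly. So $\delta\tilde G(n\,\cdot)\in\mathcal H^\beta(C)$, and this function is 1-periodic in $v_d$.

The map $\Gamma$ has a smooth inverse, modulo $1$ in $v_d$, wherever the radius $(2+v_1)/4$ is positive. On $T_\xi(\Theta)$ the radius lies in $[3/8,7/8]$. Since $p<d$, the first $p$ coordinates of $T_\xi^{-1}\circ\Gamma^{-1}$ are single-valued. Regard them as functions on $\mathbb R^K$ that ignore the padded coordinates, and multiply by a fixed smooth cutoff. This gives $\Phi\in\mathcal H^\beta(C)$. All these models lie in $\mathcal C$ once $L\ge L_0$.

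**Part 4: what the offline stage learns.** Draw $\xi$ as in Lemma A.2. The law of $(\theta,S)$ does not depend on $\xi$, so neither does $\Pi$.

For the decoder, condition on $y=(\theta_1,\dots,\theta_{d-1})$. The variables $u_{1:N}$ are then independent of $z_{1:r}$, and their law does not involve $\xi$. The probability of a given value of $z_{1:r}$ is a linear combination of the integrals
$$\int_0^1G_\xi(ny,n\theta_d)^j\,e^{2\pi i\nu\theta_d}\,d\theta_d,\qquad0\le j\le2r,\quad|\nu|\le2r,$$
with coefficients that do not involve $\xi$. By Lemma A.1(iii), the entire decoder is determined by $4rn^{d-1}$ linear functionals of $\xi$.

By Lemma A.1(ii), one further functional determines the law of a simulation at any chosen parameter. Include the simulator's noise and the rule's offline randomness in the seed. The offline state is then a function of a transcript consisting of this seed and at most
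$$4rn^{d-1}+M\le n^d/8+n^d/8=D/2$$
adaptive linear measurements.

Let $\xi'$ be a conditionally independent copy of $\xi$ given the transcript. Lemma A.1(iv), Jensen's inequality and Lemma A.2 give
$$\mathbb E\int_\Theta|g_\xi-g_{\xi'}|\ \ge\ c\,\delta\Big(\frac{\mathbb E|\xi-\xi'|^2}D\Big)^{(d+2)/2}\ge\ c_1\delta,\tag{7}$$
where $c_1>0$ depends only on $d$.

**Part 5: pairing the test problems.** Let $E\subset\Theta$ be the set on which $\theta_1$ is more than $2\delta$ from every endpoint of a fine interval. Its complement has volume at most $4\delta/w\le4c_0$.

Fix the transcript, $\xi$ and $\xi'$. For $\theta\in E$, let $\theta'=T_{\xi'}^{-1}T_\xi(\theta)$. Only the first coordinate changes. Since $|\partial_1g_{\xi'}|\le1/2$,
$$\tfrac23|g_\xi(\theta)-g_{\xi'}(\theta)|\le|\theta_1-\theta_1'|\le2\delta.$$
Thus $\theta'\in\Theta$, and $\theta_1$ and $\theta_1'$ lie in the same fine interval. The feature means also agree. So the contaminated laws at $(\xi,\theta)$ and $(\xi',\theta')$ are identical.

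Let $\rho_\xi(\theta)$ be the expected test loss given the transcript. By (5),
$$\rho_\xi(\theta)+\rho_{\xi'}(\theta')\ge\tfrac23|g_\xi(\theta)-g_{\xi'}(\theta)|.$$
The map $\theta\mapsto\theta'$ is injective, with Jacobian in $[1/3,3]$. Integrate over $E$ and take expectations. The pair $\xi,\xi'$ is exchangeable given the transcript, so (7) gives
$$4\,\mathbb E\int_\Theta\rho_\xi\ \ge\ \tfrac23\,(c_1-8c_0)\,\delta.$$
Take $c_0\le c_1/16$. The risk averaged over $\xi$ is then at least $c\delta$, so the same holds for some $\xi$. This proves (6). ∎

### A.4 Proof of Theorem 2 (Consistency)

**Part (a).** For $v$ in the annulus $3/8\le|v|\le7/8$, put
$$\Phi(v)=4|v|-2-g_\varphi\big(\arg(v)/2\pi\big).$$
This recovers $\psi$ from the feature mean. Since $|g_\varphi'|\le1$, it has an absolute Lipschitz constant, and it extends to the plane with the same constant.

Apply (2) with $\hat\psi=\Phi(\tilde z)$. As in Part 1 of Appendix A.1,
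$$\mathbb E_\theta\,\ell(\hat s,\psi)\le\mathbb E_\theta\,\ell(S,\psi)+C(N^{-1/2}+\epsilon).$$
The posterior of $\psi/B$ is a truncated beta law, which concentrates at the true value. So the first term tends to zero.

**Part (b).** The law of $(\theta,S)$ does not involve $\varphi$. Given $\psi$, the variables $u_{1:N}$ are independent of $z_{1:r}$. Each probability for $z_{1:r}$ is a linear combination of the integrals
$$\int_0^1g_\varphi(\lambda)^j\,e^{2\pi i\nu\lambda}\,d\lambda,\qquad|\nu|\le2r.$$
The frequencies of $g_\varphi^j$ are multiples of $2r+1$, so only its constant term contributes. That term does not depend on $\varphi$. Hence an $(r,0)$-rule acts in the same way for every phase.

Now take $\theta\in(0,1)^2$ with $g_\varphi(\lambda)>-\delta$, which excludes a null set. Put $\psi_\epsilon=\psi+\epsilon(B-\psi)$. For small $\epsilon$ we have $\psi_\epsilon<1$, and some phase $\varphi'$ satisfies
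$$g_{\varphi'}(\lambda)=g_\varphi(\lambda)-\epsilon(B-\psi).$$
The contaminated law is then exactly $\mathbb P^{\varphi'}_{(\psi_\epsilon,\lambda)}$. Consistency at this clean law gives $\ell(\hat s,\psi_\epsilon)\to0$ in probability. Returning the observed summary is itself a consistent rule, so the same conclusion applies to it. ∎

## B Proof of Proposition 3

Work on the almost sure event that $\hat{\mathbb P}_N$ converges weakly to $\mathbb P_\theta$. For a bounded continuous kernel, weak convergence implies convergence in MMD.

**Part (a).** The pair $(x_1,S)$ is jointly Gaussian under the prior. Hence $\mathbb P_{x\mid s}=\mathcal N(sa_N,\Sigma_N)$, where $a_N\to a$ and $\Sigma_N\to I+bb^\top$.

By translation invariance, the norm of the embedding of this law does not depend on $s$. So MDS maximizes its inner product with $\mu_{\hat{\mathbb P}_N}$, to within $o(1)$. This inner product converges, uniformly in $s\in\mathbb R$, to a positive multiple of
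$$\exp\big(-\tfrac12v_s^\top V^{-1}v_s\big),\qquad v_s=(\psi-s)a+\lambda b,\qquad V=(h^2+2)I+bb^\top.$$
The limit has a unique, well-separated maximum at
$$s=\psi+\lambda\,\frac{a^\top V^{-1}b}{a^\top V^{-1}a}=\psi+\frac{\varrho\,(h^2+2)}{h^2+3-\varrho^2}\,\lambda.$$
Thus $s_N^*$ converges to this value. The posterior of $\psi$ given $S=s$ is normal, with mean $(1+O(1/N))s$ and variance $O(1/N)$. The claim follows.

**Part (b).** Write $x_1=\bar x+\sqrt S\,Y_N$. The standardized residual $Y_N$ is independent of $(\theta,\bar x,S)$ and converges in law to $\mathcal N(0,1)$. Under the prior, $\bar x=\lambda+\sqrt{\psi/N}\,Z$, where $\lambda$ and the standard normal variable $Z$ are independent of $(\psi,S)$. So whenever $s_N\to s>0$, the decoder at $s_N$ converges weakly to $\mathbb D_s=\mathcal N(0,1+s)$.

The posterior of $\psi$ has monotone likelihood ratio in $s$, and it concentrates at $s$ for each fixed $s\in(1,2)$. Suppose the MDS posterior concentrates at the true $\psi$ along a subsequence. Then $s_N^*\to\psi$ along that subsequence. Passing to the limit in (1) shows that $\psi$ minimizes $s\mapsto\mathrm{MMD}^2(\mathbb D_s,\mathbb P_\theta)$.

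The curve $s\mapsto\mathbb D_s$ is differentiable in total variation. Its derivative $\dot{\mathbb D}$ at $s=\psi$ is a nonzero signed measure of total mass zero. Put $f=\int\mathcal K(\cdot,x)\,\dot{\mathbb D}(dx)$, a bounded continuous function that does not depend on $\lambda$. The first-order condition is
$$\int f\,d\mathcal N(\lambda,\psi)=\int f\,d\mathbb D_\psi.\tag{8}$$

The left side is an entire function of $\lambda$, and the right side is constant. If the solutions of (8) had an accumulation point, the Gaussian convolution of $f$ would be constant. Gaussian convolution is injective on bounded continuous functions, so $f$ would be constant.

The squared Hilbert norm of $f$ would then be $\int f\,d\dot{\mathbb D}=0$. This contradicts the characteristic property, because $\dot{\mathbb D}$ is a nonzero multiple of a difference of two distinct probability measures. Hence (8) holds only for a discrete set of $\lambda$. ∎
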